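# Aggregating the Demand of a Multiple Objective Planar Location Problem with Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

One new facility is to be located among barriers in the plane. Its $Q$ median criteria share the same weighted existing facilities but use different norms. We determine how many existing facilities must be kept, in the worst case, to reproduce every criterion at every location with relative error $\varepsilon$. For arbitrary barriers and up to logarithmic factors, the answer is $Q+\sqrt Q/\varepsilon$ if the criteria share the new weights, and $Q+1/\varepsilon$ if each may choose its own. For norms within a factor two of the Euclidean norm, these numbers become $\min\{\sqrt Q/\varepsilon,\varepsilon^{-2}\}$ and $1/\varepsilon$. For a line barrier, one weighted set of $O(\varepsilon^{-4/3})$ facilities serves all norms and all choices of passages, and this order is optimal.

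## 1 Introduction

Location models often have far more demand points than their algorithms can handle, and the demand is therefore aggregated before a site is chosen [8, 9]. The need is particularly strong when there are barriers and several criteria. Klamroth and Wiecek [13] introduced the Multiple Objective Median Problem with barriers, allowing a different norm for each decision maker. For a line barrier they decompose it into convex subproblems, whose number grows quickly with the number of existing facilities. We ask how many of these facilities are needed to represent all criteria at once.

For one criterion, an aggregation with a uniform relative error is called a coreset. In the Euclidean plane without barriers, size $\tilde O(\varepsilon^{-2/3})$ is sufficient [1]. For planar networks, to which barrier distances reduce, the best bounds we know of are $\tilde O(\varepsilon^{-2})$ [7] and $\Omega(1/\varepsilon)$ [4]. Treating $Q$ criteria separately in this way retains $\tilde O(Q/\varepsilon^2)$ facilities. We know of no earlier bounds that exploit the common demand of several barrier distances.

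Let $F\subseteq\mathbb R^2$ be the region left free by the barriers. We assume only that any two of its points are joined by a polygonal path in $F$. For a norm $N$, let $d_N$ be the infimum of the $N$-lengths of such paths. The existing facilities form a finite set $\mathcal E\subset F$ with positive weights $w_E$. The problem $1/P/\mathcal B/d_{\mathcal B}/Q-\sum$ with common demand is

$$\min_{X\in F}\,[f_{N_1}(X),\dots,f_{N_Q}(X)],\qquad f_N(X)=\sum_{E\in\mathcal E}w_E\,d_N(X,E).$$

Let $0<\varepsilon\le 1/2$. Weights $\tilde w\ge0$ on $\mathcal E$ form an *$\varepsilon$-aggregation* for $N$ if the corresponding objective satisfies

$$|\tilde f_N(X)-f_N(X)|\le\varepsilon f_N(X)\qquad\text{for all }X\in F.$$

Its size is the number of nonzero weights. A *common aggregation* is one vector $\tilde w$ that works for all norms considered. A *common support* is one subset of $\mathcal E$ that carries an $\varepsilon$-aggregation for each of them. In either case, no efficient solution of the aggregated problem can be improved in all original criteria by a factor exceeding $(1+\varepsilon)/(1-\varepsilon)$.

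Call $N$ *regular* if $|z|\le N(z)\le2|z|$, where $|\cdot|$ is the Euclidean norm. Every $l_p$ norm is regular after scaling. For arbitrary barriers we obtain the following worst-case sizes.

| Norms | Common support | Common aggregation |
|---|---|---|
| arbitrary | $\tilde\Theta(Q+1/\varepsilon)$ | $\tilde\Theta(Q+\sqrt Q/\varepsilon)$ |
| regular | $\tilde\Theta(1/\varepsilon)$ | $\tilde\Theta(\min\{\sqrt Q/\varepsilon,\varepsilon^{-2}\})$ |

The tilde hides powers of $\log(Q/\varepsilon)$ in the first row and of $\log(1/\varepsilon)$ in the second.

A line barrier behaves differently. There a common aggregation for *all* norms has worst-case size $\Theta(\varepsilon^{-4/3})$. For $Q\ge\varepsilon^{-6}$ norms the size is $\min\{\sqrt{\log Q}/\varepsilon,\varepsilon^{-4/3}\}$, up to a factor $O(\log(1/\varepsilon))$.

Section 2 treats arbitrary barriers, and Section 3 gives an algorithm for line barriers. Section 4 contains examples proving the lower bounds, and Section 5 concludes. The main geometric lemma is proved in the Appendix.

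## 2 General Results

In the upper bounds we assume $|\mathcal E|\ge2$ and $\sum w_E=1$. It suffices to obtain an error $O(\varepsilon)$. Nets of functions and vectors are taken in the maximum norm. For the inequalities of Hoeffding, Khintchine, Dudley and Talagrand we refer to [19].

For a finite set of vectors in $\mathbb R^t$, let $\gamma_2$ be the least $\gamma$ such that all of them have the form $Uv$ with $|v|\le\gamma$, where $U$ is one matrix with rows of length at most 1. On matrices, $\gamma_2$ is a norm and is invariant under transposition. It does not increase when rows or columns are repeated, deleted, or multiplied by numbers in $[-1,1]$. For a block diagonal matrix it is the maximum over the blocks. Taking a union of $k$ sets increases the maximum by a factor of at most $\sqrt k$.

Planarity enters through the following lemma. The points $E_i$ in it may be arbitrarily far away.

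**Lemma 1** *Let $d=d_N$, $D>0$, $t\ge2$ and $o,E_1,\dots,E_t\in F$. The vectors*

$$\left(\frac{d(X,E_i)-d(o,E_i)}{D}\right)_{i=1}^t,\qquad d(o,X)\le D,$$

*have a $(1/t)$-net of size $\exp O(\log^2t)$, and every finite set of them has $\gamma_2=O(\log^5t)$.*

We next reduce aggregation to bounded test functions. Choose a reference distance $d_0$ with $d_0\le d\le2d_0$. For arbitrary norms this is $d$ itself. For regular norms it is the Euclidean barrier distance. Let $o$ minimize the reference objective $f_0$ over $\mathcal E$, and scale so that $f_0(o)=1$. Let $D(X)$ be the least power of two that is at least $2+2d_0(o,X)$, and put

$$u_X=\frac{d(X,\cdot)-d(o,\cdot)}{D(X)},\qquad \mathcal U_N=\{1\}\cup\{u_X: d_0(o,X)\le1/\varepsilon\}.$$

These functions have values in $[-1,1]$, and $O(\log(1/\varepsilon))$ values of $D$ occur. With $\lambda=\log(t/\varepsilon)$, Lemma 1 gives:

$$\text{on any $t$ points, $\mathcal U_N$ has a $(1/t)$-net of size $\exp O(\lambda^2)$ with $\gamma_2=O(\lambda^6)$.}\tag{1}$$

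**Lemma 2** *If $|\sum(\tilde w_E-w_E)u(E)|\le\varepsilon$ for all $u\in\mathcal U_N\cup\{d(o,\cdot)\}$, then $\tilde w$ is an $O(\varepsilon)$-aggregation for $N$.*

**Proof:** The triangle inequality gives $1\le\sum w_Ef_0(E)\le2f_0(X)$ and $d_0(o,X)\le1+f_0(X)$. Hence $1+d_0(o,X)=O(f_N(X))$. If $d_0(o,X)\le1/\varepsilon$, use $d(X,\cdot)=d(o,\cdot)+D(X)u_X$. Otherwise $|d(X,E)-d(o,X)|\le d(o,E)$ bounds the error by $\varepsilon d(o,X)+5=O(\varepsilon f_N(X))$. □

**Lemma 3** *Let $K\ge2$ vectors $a\in\mathbb R^t$ have $\gamma_2\le\gamma$, and let $V$ be a subspace of codimension at most $t/64$. Some $x\in V\cap[-1,1]^t$ has at least $t/4$ coordinates equal to $-1$ and satisfies $|\langle x,a\rangle|=O(\gamma\sqrt{\log K})$ for all $a$.*

**Proof:** Lovett and Meka [17] show the following. Given vectors $v_j$ and numbers $c_j\ge0$ with $\sum e^{-c_j^2/16}\le t/16$, some $x\in[-1,1]^t$ has at least $t/2$ coordinates $\pm1$ and satisfies $|\langle x,v_j\rangle|\le c_j|v_j|$ for all $j$.

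The matrix $U$ of the factorization has at most $t/64$ singular values above 8. Take $c_j=0$ for the corresponding left singular vectors and for a basis of $V^\perp$. The component of each $a$ orthogonal to those singular vectors has length at most $8\gamma$. For these components take $c_j=4\sqrt{\ln(32K)}$. Finally replace $x$ by $-x$ if necessary. □

Regular norms can be treated together. Put $r=d_0(o,\cdot)$ and

$$\pi_E=\tfrac12w_E(1+r(E)),\qquad \mathcal V_N=\Big\{\frac{2u}{1+r}:u\in\mathcal U_N\cup\{d_N(o,\cdot)\}\Big\}.$$

The class $\mathcal V_N$ is bounded by 4 and satisfies (1). If a distribution $\nu$ reproduces the $\pi$-means of $\mathcal V_N$ up to $\varepsilon$, then Lemma 2 applies to $\tilde w=2\nu/(1+r)$.

By Bronshtein's theorem [6], convex subsets of a disc have Hausdorff $\delta$-nets of size $\exp O(\delta^{-1/2})$. Applied to dual unit balls, this gives:

$$\text{norms $N\le2|\cdot|$ can be specified up to $\delta|\cdot|$ by $O(\delta^{-1/2})$ bits.}\tag{2}$$

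Such a change of a regular norm changes its distances by a factor $1\pm\delta$, and therefore each member of $\mathcal V_N$ by $O(\delta)$.

**Theorem 1** *Let the barriers be arbitrary.*

*(a) Any $Q$ norms have a common aggregation of size $O(Q+\sqrt Q\,\varepsilon^{-1}\log^7(Q/\varepsilon))$.*

*(b) All regular norms have a common aggregation of size $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.*

**Proof:** (a) We use the iterated reduction of discrepancy theory [18]. Each criterion has its own point $o_q$ and its own test functions, which remain fixed. Suppose that $n\ge128(Q+1)$ facilities currently have positive weight. The lightest $t=\lceil n/2\rceil$ have weights at most $2/n$. On these points, multiply the $Q$ nets from (1) coordinatewise by $nw_E/2$. Their union has size $\exp O(\lambda^2)$ and $\gamma_2=O(\sqrt Q\lambda^6)$.

Apply Lemma 3 with the $Q+1$ constraints

$$\sum w_Ex_E=0,\qquad \sum w_Ex_E\,d_{N_q}(o_q,E)=0\quad(q=1,\dots,Q),$$

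and replace $w_E$ by $w_E(1+x_E)$. At least $n/8$ weights vanish. The total weight and all values $f_{N_q}(o_q)$ are unchanged. The mean of each test function changes by $O(\sqrt Q\log^7(n/\varepsilon)/n)$.

Repeat until the stated size is reached. Since $n$ decreases geometrically, the errors sum to $O(\varepsilon)$, and Lemma 2 applies.

(b) By (1) and (2), the class $\bigcup_N\mathcal V_N$ has, on any $t$ points, $\delta$-nets of size $\exp O(\delta^{-1/2}+\lambda^2)$ for $\delta\ge1/t$. Symmetrization and Dudley's inequality show that $t$ independent samples from $\pi$ reproduce all its means with expected maximum error $O(\lambda/\sqrt t)$. □

If the weights may depend on the criterion, a much smaller random sample is sufficient. A comparable effect of reweighting is known in kernel quadrature [3].

**Lemma 4** *Let $\Psi$ be a class of functions with mean zero under a distribution $\pi$, bounded below by an absolute constant. Suppose that on any $t$ points the functions $\min\{\psi,1\}$ have $\delta$-nets of size $\exp O((A+\lambda^9)/\delta)$ for $1/t\le\delta\le1$. Then there is a set of $(1+A)\varepsilon^{-1}\log^{O(1)}(2/\varepsilon)$ points on which every $\psi\in\Psi$ takes some value at most $\varepsilon$.*

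**Proof:** The mean of $(\varepsilon-\psi)_+$ is at least $\varepsilon$. Hence for one of $O(\log(1/\varepsilon))$ values $\delta=2^j\varepsilon/2$, $j\ge0$, we have

$$\pi(\psi\le\varepsilon-\delta)\ge\beta_\delta:=\frac{c\,\varepsilon}{\delta\log(1/\varepsilon)}.$$

Fix $\delta$ and use double sampling [12]. Suppose such a $\psi$ exceeds $\varepsilon$ on $n$ independent samples, where $n\beta_\delta\ge8$. With probability at least $1/2$, it is at most $\varepsilon-\delta$ on at least $n\beta_\delta/2$ of $n$ further samples. Some member of a $(\delta/3)$-net on the $2n$ points is then at most $\varepsilon-\delta/2$ on at least $n\beta_\delta/2$ points, all in the second half. Under a random splitting into halves, this has probability at most $2^{-n\beta_\delta/2}$ for each member. For the stated $n$, the sum over all members and all $\delta$ is below $1/2$. □

**Theorem 2** *Let the barriers be arbitrary.*

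*(a) Any $Q$ norms have a common support of size $2Q+\tilde O(1/\varepsilon)$.*

*(b) All regular norms have a common support of size $\varepsilon^{-1}\log^{O(1)}(2/\varepsilon)$.*

**Proof:** Let $\mathcal H$ be the convex hull of $\pm\mathcal U_N$ or of $\pm\mathcal V_N$. Suppose that $\mathcal H$ $\delta$-shatters $s$ out of $t$ points, that is, it realizes every sign pattern with margin $\delta$ about fixed thresholds. Lemma 3 and (1) give a vector $x$ on these points with $\sum|x_i|\ge s/4$ and $|\langle x,\varphi\rangle|=O(\lambda^7)$ on $\mathcal H$. Comparing the sign pattern of $x$ with its opposite gives $s=O(\lambda^7/\delta)$.

A bounded class that $(\delta/4)$-shatters at most $s\ge1$ points has $\delta$-nets of size $\exp O(s\log^2(t/\delta))$ on $t$ points [2]. Thus $\mathcal H$ has $\delta$-nets of size $\exp O(\lambda^9/\delta)$.

(b) Subtract from each member of the hull of $\pm\mathcal V_N$ its $\pi$-mean. By (2), Lemma 4 applies to the union of these classes over all regular $N$, with $A=0$. For each $N$, the minimax theorem then gives a distribution on the resulting set that reproduces the means of $\mathcal V_N$ up to $\varepsilon$.

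(a) Take $\pi=w$ and write bars for means. Put $r_q=d_{N_q}(o_q,\cdot)$. Let $\Psi$ consist of the functions

$$\psi=\varphi-\bar\varphi+\kappa(r_q-\bar r_q)$$

that are everywhere at least $-4$, where $q\le Q$, $\kappa\in\mathbb R$, and $\varphi$ lies in the hull of $\pm\mathcal U_{N_q}$. For $\min\{\psi,1\}$, the last term matters only within $[-6,3]$. It is monotone in $r_q$, so it has $t^{O(1/\delta)}$ roundings on $t$ points. Lemma 4 therefore applies with $A=\log Q$. Add to its set a minimizer and a maximizer of each $r_q$, and call the result $S$.

Fix $q$ and consider the distributions on $S$ under which $r_q$ has mean $\bar r_q$. Such distributions exist. If none satisfies the hypothesis of Lemma 2, the minimax theorem and linear programming duality give $\varphi$ and $\kappa$ with $\psi>\varepsilon$ on $S$. Then $\kappa(r_q-\bar r_q)\ge-2$ at both extremes of $r_q$, and hence on all of $\mathcal E$. So $\psi\in\Psi$, which contradicts the choice of $S$. □

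## 3 Methodology for the case of a line barrier

Now let $F=\mathbb R^2\setminus\mathcal B_L$, where $\mathcal B_L$ is a line $L$ with a finite nonempty set of passages removed. The existing facilities lie off $L$. The two sides can be aggregated separately, so assume that all facilities lie above $L$. We may also assume that they are not collinear. The collinear case follows by perturbing them and taking a limit of the resulting weights.

Place the origin $o$ at the weighted centroid. By John's ellipse theorem, linear coordinates can be chosen so that

$$|\theta|\le\sum w_E|\langle\theta,E\rangle|\le\sqrt2\,|\theta|\qquad(\theta\in\mathbb R^2).\tag{3}$$

In particular $\sum w_E|E|\le3$. The following procedure is a form of jittered sampling [5]. It uses neither the norms nor the passages.

**Aggregation Procedure:**

*Step 1* Split the facilities with $|E|>1/\varepsilon$ into $\lceil1/\varepsilon\rceil$ equal angular sectors. In each sector keep a farthest facility, weighted so that $\sum w_E|E|$ is preserved.

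*Step 2* Split the other facilities into the rings $A_0=\{|E|\le1\}$ and $A_j=\{2^{j-1}<|E|\le2^j\}$, $j\ge1$. Let $W_j$ be the weight of $A_j$.

*Step 3* Order $A_j$ along a Hilbert curve in $[-2^j,2^j]^2$. Cut it into $n_j$ consecutive strata of equal weight, dividing the weight of a facility where necessary.

*Step 4* Independently draw one facility from each stratum in proportion to weight, and give it weight $W_j/n_j$.

*Output:* The facilities kept in Steps 1 and 4.

**Lemma 5** *Let $R=2^j$. Suppose that the members of a class of 1-Lipschitz functions on $A_j$ can be specified, up to an additive constant and an error $\delta R$, by $O(\alpha/\delta+\delta^{-1/2})$ bits for all $\delta\le1$. Then the expected maximum error of Step 4 on this class is*

$$O\big(W_jR\,(\sqrt\alpha\,n_j^{-3/4}+n_j^{-7/8})\big).$$

*For a class of $K\ge2$ 1-Lipschitz functions it is $O(W_jR\sqrt{\log K}/n_j)$.*

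**Proof:** The Hilbert curve is Hölder continuous with exponent $1/2$, so the squared diameters of the strata sum to $O(R^2)$. By Hoeffding's inequality, the error for one function is subgaussian with parameter $O(W_jR/n_j)$. This proves the last assertion.

Apply that assertion to a net at $\delta_0=n_j^{-1/2}$, and pass through the nets at $\delta=2^{-i}\delta_0$. A difference of successive approximations has an error that is subgaussian with parameter $O(W_jR\,\delta/\sqrt{n_j})$. The contributions $O(W_jR\,n_j^{-1/2}\delta\sqrt{\alpha/\delta+\delta^{-1/2}})$ decrease geometrically and give the bound. □

**Theorem 3** *(a) For given facilities and a given line $L$, there is a weight vector of size $O(\varepsilon^{-4/3})$ that is an $\varepsilon$-aggregation for every norm and every set of passages on $L$.*

*(b) For a given line barrier, any $Q$ norms have a common aggregation of size $O(\varepsilon^{-1}\sqrt{\log(Q/\varepsilon)}\,\log(1/\varepsilon))$.*

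**Proof:** Scale $N$ so that its maximum on the unit circle is 1. Then $N\ge|\langle\theta,\cdot\rangle|$ for some unit vector $\theta$. Since $o$ is the centroid, (3) gives $f_N(X)\ge1/2$.

Put $h=d_N(X,\cdot)$ and $a=h(o)$. Above $L$, the function $h$ is 1-Lipschitz and satisfies $|h(E)-N(E)|\le a$. Also $a\le f_N(X)+3$. An error $O(\varepsilon(1+a))$ is therefore sufficient.

The facilities of Step 1 have total weight at most $3\varepsilon$, both before and after that step. Their sum $\sum w_EN(E)$ changes by $O(\varepsilon)$. Hence Step 1 is accurate enough. For the rings we note that $\sum2^jW_j\le7$.

(a) Take $n=\varepsilon^{-4/3}$ and $n_j=\lceil n/(j+1)^2\rceil$. We apply Lemma 5 twice to each ring.

*For all functions $h$ we may take $\alpha=1$.* Let $C=\operatorname{conv}A_j$. If $X\in C$, then $h=N(\cdot-X)$ on $C$. Otherwise

$$h(E)=\min_{Y\in\partial C}\big(h(Y)+N(E-Y)\big).$$

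A 1-Lipschitz function on a curve of length $O(R)$ is specified by $O(1/\delta)$ bits, and (2) specifies $N$.

*For the functions with $a\le\sqrt R$ we may take $\alpha=R^{-1/4}$.* By John's theorem, $N=N'\circ T$ with $N'$ regular and $T$ linear. Necessarily $\|T\|\le1$. If $X$ is not below $L$, then $h(E)=N'(TE-TX)$ with $|TX|\le a$, and $O(\delta^{-1/2})$ bits suffice.

Otherwise let $P$ be the passage used by $o$, and write $L=\{P+sv\}$ with $N(v)=1$. Let $\varphi(s)$ be the limit of $h$ at $P+sv$ from above. This function is 1-Lipschitz and lies between $|s|-a$ and $|s|+a$. Thus $\varphi(s)-|s|$ is monotone on each half-line, and on $A_j$

$$h(E)=\min_{|s|\le3R}\big(\varphi(s)+N'(TE-TP-sTv)\big).$$

Here $|TP|\le a$ and $|Tv|\le1$, so $N'$, $T$, $TP$ and $Tv$ need $O(\delta^{-1/2})$ bits. On a grid of mesh $\delta R$, the function $\varphi(s)-|s|$ becomes two monotone staircases with $x=O(1/\delta)$ columns and $y=O(1+R^{-1/2}/\delta)$ rows. Since $\ln\binom{x+y}{y}\le2\sqrt{xy}$, they need $O(\delta^{-1/2}+R^{-1/4}/\delta)$ bits, as claimed.

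Use the first estimate when $a>\sqrt R$ and the second otherwise. The expected supremum of the total ring error divided by $1+a$ is then

$$O\Big(\sum_j2^jW_j\big(2^{-j/8}n_j^{-3/4}+n_j^{-7/8}\big)\Big)=O(n^{-3/4})=O(\varepsilon),$$

because $j=O(\log n)$. The size is $O(n)$.

(b) If $a>1/\varepsilon$, the total ring error is $O(1)=O(\varepsilon a)$, since each ring keeps its weight. The remaining points $X$ satisfy $N(X)\le1/\varepsilon$. On each side of $L$ they have an $\varepsilon$-net of size $O(\varepsilon^{-4})$ with respect to $N$, and hence to $d_N$. Apply the last assertion of Lemma 5 with $K=O(Q\varepsilon^{-4})$ and $n_j=\lceil\sqrt{\log K}/\varepsilon\rceil$. □

## 4 Examples

We now show that the bounds are attained. Throughout, $\varepsilon$ is sufficiently small, and the weights are not normalized. The first step is to simulate networks whose lengths depend on the criterion.

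**Lemma 6** *Let a connected plane graph have positive length functions $\ell_1,\dots,\ell_Q$. Its $Q$ distances can be realized, with arbitrarily small relative error, by one region $F$ and $Q$ norms. The norms can be chosen regular if the lengths of each edge differ by a factor of at most $1+c/\log^3(2Q)$, for a suitable constant $c>0$.*

**Proof:** Let $1+\gamma$ bound these factors. Suppose we have norms $N_q$ and finitely supported measures $\sigma_q$ on unit vectors such that

$$\textstyle\int N_q\,d\sigma_q=1,\qquad\int N_{q'}\,d\sigma_q\ge1+\gamma\quad(q'\ne q).$$

Replace each edge $e$ by $Q$ parallel arcs, and draw the graph with negligible total length. For each direction $v$, insert into arc $q$ a zigzag of very short strokes almost parallel to $v$, of total Euclidean length $\ell_q(e)\sigma_q(v)$. Let $F$ be the drawing. Under $N_q$, the shortest of the $Q$ arcs has length arbitrarily close to $\ell_q(e)$. The arcs may also be widened to thin corridors between polygonal barriers.

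For general $\gamma$, take pairwise nonparallel unit vectors $v_q$ and $N_q(z)=|\det(v_q,z)|+\omega|\langle v_q,z\rangle|$. Give $\sigma_q$ mass $1/\omega$ at $v_q$, and let $\omega$ be small.

For regular norms, write $q$ with $k=\lceil\log_2(4Q)\rceil$ binary digits $q_i$. Take $2k$ directions $v_{i,0},v_{i,1}$ at angular spacing $\pi/(2k)$. With $1+\beta=1/\cos(\pi/(2k))$, put

$$N_q(z)=\max\Big\{|z|,\ (1+\beta)\max_i|\langle v_{i,1-q_i},z\rangle|\Big\}.$$

Let $\sigma_q$ be the uniform distribution on the $v_{i,q_i}$. This gives $\gamma=\beta/k=\Omega(k^{-3})$. □

**Theorem 4** *For arbitrary barriers there are instances with $Q$ criteria in which*

*(a) the norms are regular and every common support has size $\Omega(1/\varepsilon)$;*

*(b) every common support has size at least $Q$;*

*(c) every common aggregation has size $\Omega(\min\{\gamma\sqrt Q/\varepsilon,\gamma^2/\varepsilon^2\})$. Here $\gamma=1$ for arbitrary norms, and $\gamma=\Theta(\log^{-3}(1/\varepsilon))$ for regular norms.*

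**Proof:** By Lemma 6 it suffices to consider networks and the error $2\varepsilon$. All weights are 1.

(a) This bound is known [4]. Take a star with $n+1$ unit edges and facilities at $n=\lfloor1/(4\varepsilon)\rfloor$ of its tips. If a facility is omitted, the aggregated cost is the same at its tip and at the empty tip. The true costs $2n-2$ and $2n$ are too far apart for this.

(b) Take a star with a facility at each of its $Q\ge2$ tips. For criterion $q$, edge $q$ has length 1 and the others have a tiny length $\omega$. If facility $q$ is omitted, the aggregated cost at the center is at most $\omega$ times that at tip $q$. The true ratio is at least $1/(2Q)$.

(c) By (a) we may assume $Q\ge2$. Take a vertex $o$, vertices $X_1,\dots,X_B$, and $B$ groups of $t$ facilities, where $t$ is a power of two. Join $o$ to all other vertices by unit edges. Join $X_b$ to the $i$th facility of group $b$ by an edge of length $1+\gamma(1+a_i)/2$. There is one criterion for each vector $a$ that is a row, or the negative of a row, of a $t\times t$ Hadamard matrix.

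Suppose that at most $Bt/2$ facilities are kept. On some group $b$, the vector $\sigma=w-\tilde w$ then has $|\sigma|\ge\sqrt{t/2}$. Some row $a$ therefore has $|\langle a,\sigma\rangle|\ge\sqrt{t/2}$. Comparing the criteria $a$ and $-a$ at $X_b$ gives $\gamma\sqrt{t/2}\le8\varepsilon Bt$. This is impossible if $B\sqrt t\le\gamma/(12\varepsilon)$. Choose first $t\le Q/2$ and then $B\ge1$ as large as this condition allows. □

Together with Theorems 1 and 2, this proves all entries of the table. The last example uses a single line barrier with fixed passages.

**Theorem 5** *For $Q\ge\varepsilon^{-6}$ there is an instance with a line barrier and $Q$ norms in which every common aggregation has size $\Omega(\min\{\sqrt{\log Q}/\varepsilon,\ \varepsilon^{-4/3}\})$.*

**Proof:** Let $m$ be a large power of two and $1\le k\le m$. The facilities are the points $z\in\{1,\dots,m\}^2$.

*Test functions.* Put $\Lambda(s)=(1-|s|)_+$, $\psi(s)=\Lambda(s)-\Lambda(s-2)$ and $p_\tau(z)=z_1-\tau z_2$. Split $\{-m,\dots,m-1\}$ into $k$ intervals $I_j$ of length $O(m/k)$. Independently choose $\tau$ with density $\Lambda$, a uniform $b\in[0,4)$, and a uniform row $\eta$ of a Hadamard matrix of order $2m$. Define

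$$g_j(z)=\sum_{i\in I_j}\eta_i\,\psi(p_\tau(z)-b-4i),\qquad\|\sigma\|=\mathbb E\sum_{j=1}^k|\langle\sigma,g_j\rangle|.$$

The autocorrelation $\Gamma$ of $\psi$ is even, has integral zero, and is supported in $[-4,4]$. The Cauchy–Schwarz inequality and the orthogonality of the $\eta_i$ give

$$\|\sigma\|^2\le\frac k4\sum_{z,z'}\sigma_z\sigma_{z'}K(z-z'),\qquad K(v)=\int\Lambda(\tau)\Gamma(v_1-\tau v_2)\,d\tau.$$

Since $\Gamma$ integrates affine functions to zero, $K(v)$ vanishes unless $v_1$ is within 4 of $0$ or $\pm v_2$. In that case it is $O((1+|v_2|)^{-2})$. Hence $\sum_v|K(v)|=O(1)$ and

$$\|\sigma\|=O(\sqrt k\,|\sigma|).\tag{4}$$

*Weights.* Let $w_z=2+\xi_z$ with independent random signs $\xi_z$. We have $|g_j|^2=O(m^2/k)$ and $\mathbb E\sum_j|g_j|^2=m^2/3$. By Khintchine's inequality, the mean of $\|\xi\|$ is at least $c\,m\sqrt k$. By symmetry the same holds for $\|w-v\|$, for every fixed $v$.

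By Talagrand's inequality, a convex 1-Lipschitz function of independent signs deviates from its mean by $s$ with probability $O(e^{-\Omega(s^2)})$. With (4), the event $\|w-v\|\le c\,m\sqrt k/2$ has probability $e^{-\Omega(m^2)}$.

There are $\exp O(\theta m^2\log(1/\theta))$ nonnegative integer vectors $v$ with sum at most $6m^2$ and at most $\theta m^2$ nonzero entries. For a small constant $\theta$, fix a $w$ that avoids all the corresponding events. Rounding down and using (4), we obtain

$$\|w-\tilde w\|\ge c\,m\sqrt k/4\tag{5}$$

for all $\tilde w\ge0$ of total weight at most $6m^2$ and size at most $\theta m^2$.

*Barrier and norms.* Each sum $\sum\pm g_j$ is a difference of two functions $G\circ p_\tau$. Here $G$ is a sum of non-overlapping translates of $\Lambda$, and so equals the distance to its own zero set. Rounding $\tau$ and $b$ to multiples of $\varepsilon$ changes these functions by $O(\varepsilon m)$. It leaves $O(\varepsilon^{-2}m2^k)$ pairs $(G_q,\tau_q)$. Perturb the $\tau_q$ slightly to make them distinct, and write $p_q=p_{\tau_q}$.

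Let $L$ be the line $z_2=-D$. For each $q$, open finitely many passages whose $p_q$-values form an $\varepsilon$-dense subset of the zeros of $G_q$ in $[-4m,4m]$. For large $D$, the passages opened for other criteria have $|p_q|\ge10m$. Put

$$N_q(z)=\max\{|p_q(z)|,\ \omega|z_2|\},\qquad\omega=\varepsilon/(D+m).$$

Let $X_q$ be the point at depth $4m/\omega$ below $L$ with $p_q(X_q)=0$. Then

$$d_{N_q}(X_q,z)=4m+G_q(p_q(z))+O(\varepsilon).$$

A common aggregation therefore has total weight at most $6m^2$ and satisfies $\|w-\tilde w\|=O(\varepsilon m^3)$. If $m^2$ is a small constant multiple of $\sqrt k/\varepsilon$, then (5) shows that its size exceeds $\theta m^2$.

Finally take $k=\lfloor\min\{\frac12\log_2Q,\ c'\varepsilon^{-2/3}\}\rfloor$ with $c'$ small. Then $k\le m$, and only $O(\varepsilon^{-8/3}\sqrt Q)\le Q$ criteria are used. □

## 5 Conclusions

For one new facility and a common demand, we have determined up to logarithmic factors what it costs to aggregate for several norms at once. Among arbitrary barriers, $\tilde O(1/\varepsilon)$ sites serve all $l_p$ norms if the weights may be adapted to the norm. For a line barrier, sites and weights can be fixed before the norms and passages are known, at the exact order $\varepsilon^{-4/3}$.

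Theorems 1 and 2 are existence results, and we make no claim about running times for them. The line barrier with few criteria remains open. So does the question whether the size needed for all norms can be bounded in terms of $\varepsilon$ and the number of barriers alone.

## 6 Appendix

We prove Lemma 1. The next lemma concerns differences of distances to consecutive boundary points, which also underlie the selection procedure of [13]. The crossing property in its proof is due to Li and Parter [15]. The count of exact patterns adapts the argument presented by Fredslund-Hansen, Mozes and Weimann [10].

**Lemma 7** *Let a connected plane graph with unit edges have a face bounded by a cycle $t_0,\dots,t_{n-1}$. Let $\rho(y,z)$ be the maximum minus the minimum of $\phi(i)=d(y,t_i)-d(z,t_i)$. A vertex set $S$ of diameter at most $D$, whose pairwise $\rho$-distances exceed $\delta\le D$, has $O(1+nD/\delta^2)$ elements.*

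**Proof:** Assume $D\ge1$. Fill every other face, of length $l$ say, with $l$ concentric layers of quadrilaterals and a cap of triangles. This preserves distances. Note that $\rho$ is a pseudometric with $\rho\le2d$.

For four indices in cyclic order, the values of $\phi$ at the first and third cannot both be smaller than both other values. Indeed, a shortest path from $y$ to the first or third vertex meets one from $z$ to the second or fourth. Exchanging their tails gives a contradiction.

The *pattern* of $z$ is the sequence $d(z,t_i)-d(z,t_0)$. Consider the vertices within $\rho$-distance $3D$ of a fixed point of $S$. Their patterns have $O(D)$ possible values at each position. Fix a position $i$, a value $a$, and a threshold $a\pm\frac12$. At most one prefix ending at $i$ with value $a$ has continuations on both sides of this threshold. Otherwise one of two such prefixes is larger at some $0<j<i$. Continuing it above the threshold and the other below contradicts the previous paragraph at $0,j,i,i+1$. Counting branchings, we find $O(nD)$ patterns in total.

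Only $O(1+n/\delta)$ points of $S$ are within $\rho$-distance $\delta/3$ of the cycle. It suffices to find $\Omega(\delta^2)$ patterns within $\delta/3$ of every other $x\in S$. This is trivial for $\delta<12$.

Let $s\in[4,\delta/3]$ be even, and let $C$ be the component of $x$ in $\{z:\rho(x,z)\le s\}$. The edges between $C$ and the component of its complement containing the cycle form a minimal cut, hence a cycle of the dual graph. Their ends $z_1,z_2,\dots$ in $C$, taken in this order, satisfy

$$s-2<\rho(x,z_b)\le s,\qquad\rho(z_b,z_{b+1})\le4.$$

Choose $i,j$ such that $g=d(\cdot,t_j)-d(\cdot,t_i)$ has $g(x)-g(z_1)=\rho(x,z_1)$. A shortest path from $x$ to $t_i$ contains some $z_b$, and then $g(z_b)\ge g(x)$. Hence $\rho(z_1,z_b)>s-2$, so $\Omega(s)$ different patterns occur among the $z_b$. Summing over $s$ completes the proof. □

Fix a connected plane graph with unit edges, a shortest path tree rooted at $o$, vertices $E_1,\dots,E_t$, and an integer $D\ge1$. For vertices $X$ with $d(o,X)\le D$, put

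$$B(X,i)=\frac{d(X,E_i)-d(o,E_i)-d(o,X)}{2D}.$$

For a union $H$ of two root paths, define $B_H$ in the same way, with $d(X,E_i)$ replaced by $h_i(X)=\min_{b\in H}(d(X,b)+d(b,E_i))$. Both matrices have entries in $[-1,0]$.

**Lemma 8** *On any $m$ columns, the rows of $B_H$ have a $\delta$-net of size $O(m/\delta^2)$, for $0<\delta\le1$.*

**Proof:** The case $H=\{o\}$ is trivial. Add $E_0=o$ to the chosen columns. Cut the graph open along the tree $H$, so that the copies of its edges bound a new face. Let $d'$ be the new distance, and represent each $X$ by one copy. Put

$$\psi_i(b)=\min\{2D,\ d(o,b)+d(b,E_i)-d(o,E_i)\}.$$

With $b$ ranging over the new boundary,

$$h_i(X)-d(o,E_i)=\min_b\big(d'(X,b)-d(o,b)+\psi_i(b)\big).$$

The truncation is harmless, since a truncated term is at least $D$ and the left side is at most $D$.

Each $\psi_i$ is integral, nondecreasing along root paths, and changes by at most 2 along an edge. The boundary therefore splits into $O(mD)$ arcs $I$ on which all $\psi_i$ are constant. Inside the face, draw a cycle with one vertex $t_I$ per arc, consecutive ones being three edges apart. Join each $b\in I$ to $t_I$ by a path of length $K-d(o,b)$. For large $K$, a shortest path from $X$ to the cycle uses only one such path. In the resulting distance $d''$,

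$$h_i(X)-d(o,E_i)+K=\min_I\big(d''(X,t_I)+\psi_i(I)\big).$$

Since $h_0=d(o,\cdot)$, it follows that $|B_H(X,i)-B_H(X',i)|\le\rho(X,X')/(2D)$, where $\rho$ refers to the new cycle.

The copies of the vertices of $H$ within distance $D$ of $o$ form at most two boundary arcs, of total length at most $4D$. Every $X$ is within $d'$-distance $D$ of one of them. The rows thus form at most two sets of diameter at most $6D$. Apply Lemma 7 to each, with $n=O(mD)$ and separation $2\delta D$. □

The next proof uses Lipschitz truncation by means of a maximal function, a device from analysis (see e.g. [11]).

**Lemma 9** *Let a matrix $A$ have entries in $[-1,1]$ and at most $2^l$ rows, $l\ge1$. Suppose that on any $m$ columns its rows have $\delta$-nets of size $O(m/\delta^2)$, for $0<\delta\le1$. Then $\gamma_2(A)=O(l^4)$.*

**Proof:** By [14], $\gamma_2(A)$ is the maximum trace norm of $(\sqrt{\mu_x\nu_c}\,A(x,c))$ over distributions $\mu$ on the rows and $\nu$ on the columns. Fix $\mu$ and $\nu$. Consider a matrix of rank at most $k$, with entries bounded by $\beta$, in which each row is supported on $\nu$-measure at most $\sigma$. By Cauchy–Schwarz, its weighted trace norm is at most

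$$\beta\sqrt{k\sigma}.\tag{6}$$

Sample columns independently from $\nu$. For $0\le r\le l$, let $\rho_r$ be the maximum distance between rows on the first $m_r=3l2^r$ samples. Say that $c$ *violates* $(x,y)$ if $|A(x,c)-A(y,c)|>\rho_r(x,y)$. For a given pair and $r$, the violating columns have measure above $2^{-r}$ with probability at most $e^{-3l}$. Fix a sample for which this never happens.

For fixed $r$, call $x$ *good* for $c$ if, in every $\rho_r$-ball about $x$, at most a fifth of the rows $y$ give a violated pair $(x,y)$. Order the rows by distance from $x$, and apply Markov's inequality to the initial segments of sizes $1,2,4,\dots$ and to the whole list. This shows that $x$ is good for all columns outside a set of measure $O(l2^{-r})$.

Let $x,y$ be good for $c$, with $\rho_r(x,y)=\delta$. For some $0\le j<l$, the ball of radius $(2j+2)\delta$ about $x$ has at most twice as many rows as the ball of radius $2j\delta$. The ball of radius $(2j+1)\delta$ about $y$ lies between these two. Since $\frac15+\frac25<1$, the smallest ball contains a row $z$ for which neither $(x,z)$ nor $(y,z)$ is violated. Thus $|A(x,c)-A(y,c)|\le4l\delta$.

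Extend $A(\cdot,c)$ from its good rows to a $4l$-Lipschitz function $A_r(\cdot,c)$ with values in $[-1,1]$, and put $A_{-1}=0$. The matrix $C_r=A_r-A_{r-1}$ has columns that are $8l$-Lipschitz for $\rho_r$. Its rows are supported on measure $O(l2^{-r})$.

Put $x_{l+1}=x$. For $s=l,\dots,0$, let $x_s$ be a point nearest to $x_{s+1}$ in a fixed $2^{-s}$-net for $\rho_r$. Then

$$C_r(x,\cdot)=C_r(x_0,\cdot)+\sum_{s=0}^l\big(C_r(x_{s+1},\cdot)-C_r(x_s,\cdot)\big).$$

Term $s$ has rank $O(m_r4^s)$ and entries $O(l2^{-s})$. By (6) it contributes $O(l^2)$, as does the first term. There are $O(l^2)$ terms over all $r$. Finally, (6) bounds the contribution of $A-A_l$ by $O(\sqrt l)$. □

**Proof of Lemma 1:** Both assertions can be checked on finitely many points $X$, the first by bounding separated sets. Join all points involved by almost shortest polygonal paths. Their union is a plane graph in $F$. After rounding, scaling and subdividing, we may assume unit edges and an integer $D$, at an arbitrarily small error. The vectors of Lemma 1 are $2B(X,\cdot)+d(o,X)/D$, so it suffices to treat $B$. Constant factors in the precision are absorbed by repeating points $E_i$.

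By Lemma 8, the rows of $B_H$ have a $(1/t)$-net of size $O(t^3)$. Replacing each row by its net point leaves a difference with $\gamma_2\le1$. Lemma 9 now gives $\gamma_2(B_H)=O(\log^4t)$.

By Lipton and Tarjan [16], for any set of columns we can choose two root paths $H$ and split the remaining vertices into two sides. No edge joins the sides, and each contains at most two thirds of the corresponding $E_i$. We have $B=B_H$ except on the two diagonal blocks in which $X$ and $E_i$ lie on the same side. Recurse on these blocks, to depth $O(\log t)$. Each level adds $O(\log^4t)$ to $\gamma_2$ and multiplies the size of the net by $O(t^3)$. □
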